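# A log log n Threshold for Estimating the Iterates of Projection Pursuit Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit density ratio estimation (ppDRE) builds a product of ridge functions by greedy least squares. Its theory compares the estimator with the population iterate $r_K$ for a fixed number $K$ of steps. We determine how fast $K$ may grow with the sample size $n$. We work in the plane, over a class in which the ratio $p/q$ lies in $[1/B,B]$, the logarithms of the ridge factors have two derivatives bounded by $e^{K^4}$, and each direction is identified with quadratic margin $e^{-K^4}$. No lower bound on $q$ is imposed. For large $K$ and $n\le B^{2^K/6}$, every estimator of $r_K$ has worst-case $L^1(q)$ error bounded away from zero, even if the true ratio and all $K$ directions are revealed. Conversely, a constrained, sample-split version of ppDRE estimates $r_K$ at a polynomial rate when $n\ge B^{64\cdot 2^K}$. The number of steps that can be estimated over this class is therefore $\log_2\log_B n+O(1)$.

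## 1. Introduction

Density ratio estimation recovers $r^*=p/q$ from samples of $p$ and $q$. Wang et al. (2025) proposed approximating $r^*$ by a product
$$r_K(x)=\prod_{k=1}^K f_k(a_k^\top x),$$
where each direction $a_k$ and factor $f_k$ is fitted by least squares with the earlier ones held fixed. Their Theorem 4.2 bounds the distance between the sample iterate $\hat r_K$ and the population iterate $r_K$.

That theorem treats $K$ as fixed, whereas a nonparametric approximation requires $K$ to grow. Its bound displays a product of $K$ terms, and the dependence of the implied constant on $K$ is left open. One might hope that a better analysis or estimator would allow $K$ to be a power of $n$, or at least a multiple of $\log n$.

We show that neither is possible over a class with bounded ratios, smooth factors and well-identified directions. One multiplicative step can square the range of $r_k/r^*$. We construct smooth planar distributions for which this happens at every step, under exact minimization over all directions and all factors. A set of probability $\exp(-c2^K)$ then decides whether $r_K$ is close to $r^*$ or close to zero on a set of constant probability. An upper bound shows that the worst-case sample complexity of estimating $r_K$ is $\exp(\Theta(2^K))$, which locates the threshold in $K$ to within nine steps.

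Section 2 reviews related work, and Section 3 defines the iteration and the class. Section 4 states the results, and Section 5 describes the construction. The proofs are in the appendices.

## 2. Related Work

**Projection pursuit.** Multiplicative ridge corrections originate with Friedman et al. (1984) and were analysed by Huber (1985). Jones (1987) proved convergence of the additive regression algorithm. The closest work is Wang et al. (2025), who combine multiplicative corrections with the least-squares criterion of Kanamori et al. (2009). Wang, Huang and Zhang (2026) obtain polynomial rates with a growing number of steps for a different algorithm, which is additive and refits globally. We know of no earlier statistical lower bound for the multiplicative iterates as $K$ grows.

**Stability of multiplicative iterations.** Deligiannidis et al. (2021) show that two-marginal iterative proportional fitting, on compact spaces with a Lipschitz cost, is stable uniformly in the number of iterations. Our example shows how strongly ppDRE can differ.

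**Hard instances for greedy methods.** Prescribing a greedy path and then building an instance that follows it is a known strategy for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Those constructions also design the dictionary, while ours must work against all ridge functions. The doubling recursion that we use is analogous to Wilkinson's (1961) example for Gaussian elimination and to the examples of Mukherjee et al. (2013) for AdaBoost. Here it acts on logarithms.

## 3. The Population Iteration

Let $p,q$ be densities on the unit ball of $\mathbb R^d$. We observe two independent i.i.d. samples of size $n$, one from each. Set $r_0=1$ and
$$H_k(g)=\mathbb E_q[r_{k-1}^2g^2]-2\mathbb E_p[r_{k-1}g],\qquad H_k^*(a)=\inf_f H_k\big(f(a^\top\cdot)\big).$$
Up to an additive constant, $H_k(g)$ equals $\|r^*-r_{k-1}g\|_{L^2(q)}^2$. The direction $a_k$ minimizes $H_k^*$ over unit vectors, $f_k$ attains the infimum, and $r_k=r_{k-1}f_k(a_k^\top\cdot)$. Fix $B>1$ and put $M_k=B^{2^{k-1}}$.

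**Proposition 3.1.** *If $1/B\le r^*\le B$, then $r^*/r_{k-1}$, $f_k(a_k^\top\cdot)$ and $r_{k-1}$ lie in $[1/M_k,M_k]$, $q$-almost everywhere.*

*Proof.* The factor
$$f_k(z)=\frac{\mathbb E_q[r_{k-1}r^*\mid a_k^\top x=z]}{\mathbb E_q[r_{k-1}^2\mid a_k^\top x=z]}$$
is a weighted average of $r^*/r_{k-1}$. If the latter lies in $[1/M_k,M_k]$, so does $f_k$, and $r^*/r_k$ lies in $[M_k^{-2},M_k^2]$. Induct, and note that $\prod_{j<k}M_j\le M_k$. ∎

For $L\ge1$, let $\mathcal P_d(K,B,L)$ consist of the pairs $(p,q)$ satisfying the following for every $k\le K$.

* **(A1)** $1/B\le r^*\le B$.
* **(A2)** $f_k$ has a $C^2$ version $\mathbb R\to[1/M_k,M_k]$ with $|(\log f_k)'|\le L$ and $|(\log f_k)''|\le L$.
* **(A3)** $H_k^*(a)-H_k^*(a_k)\ge L^{-1}\min_\pm\|a\pm a_k\|^2$ for all unit vectors $a$.

The range in (A2) is the one that Proposition 3.1 guarantees. Conditions (A2) and (A3) are quantitative counterparts of the smoothness and Hessian assumptions of Wang et al. (2025), but the two sets of assumptions are not identical. We impose no condition on a sieve Gram matrix, and we require smoothness only in the selected directions.

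## 4. Main Results

### 4.1 Lower Bound

**Theorem 4.1.** *For every $B>1$ there are $c>0$ and $K_0$ with the following property. For each $K\ge K_0$, the class $\mathcal P_2(K,B,e^{K^4})$ contains two pairs $(p_\omega,q_\omega)$, $\omega\in\{0,1\}$, of $C^\infty$ densities with a common ratio $r^*$ and common directions $a_1,\dots,a_K$, such that:*

1. *If $n\le B^{2^K/6}$, every estimator $\hat r$ satisfies*
$$\max_{\omega}\ \mathbb E_\omega\|\hat r-r_K^{\omega}\|_{L^1(q_\omega)}\ge c,$$
*where $r_K^\omega$ is the $K$th population iterate of $(p_\omega,q_\omega)$.*
2. *On a set of $q_1$-probability at least $c$, we have $r_K^1\le B^{-2^K/24}$.*
3. *For each $\alpha\ge1$, the derivatives of order $\alpha$ of $p_\omega$, $q_\omega$, $r^*$ and every $\log f_k$ are at most $\exp(C_{\alpha,B}K^3)$.*

Since $r^*$ and the directions are common to both pairs, revealing them does not help. Part 1 implies the same lower bound in $L^2(q)$ and in the supremum norm. Thus any risk bound $A_Kn^{-\kappa}$ that is uniform over the class needs $\log A_K\gtrsim 2^K$. Part 2 shows that Proposition 3.1 is sharp up to the constant in the exponent.

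### 4.2 Upper Bound

Split each sample into $K$ folds of size $\lfloor n/K\rfloor$. Let $\mathcal G_k$ consist of the functions $f(a^\top x)$, where $\|a\|=1$ and $f:[-1,1]\to[1/M_k,M_k]$ is $LM_k$-Lipschitz. Starting from $\hat r_0=1$, let $\hat g_k$ minimize
$$\widehat{\mathbb E}_q[\hat r_{k-1}^2g^2]-2\widehat{\mathbb E}_p[\hat r_{k-1}g]$$
over $\mathcal G_k$, with averages taken over the $k$th fold. Set $\hat r_k=\hat r_{k-1}\hat g_k$. This is ppDRE with sample splitting, and with constraints in place of the penalized sieve.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for $n\ge K$ and $(p,q)\in\mathcal P_d(K,B,L)$,*
$$\mathbb E\|\hat r_K-r_K\|_{L^2(q)}\le CK\,(105L^3)^K\,B^{9\cdot2^K}\,(dK/n)^{1/4}.$$

We have not optimized the exponent $1/4$.

### 4.3 The Threshold

Let $R_n(K)$ be the minimax risk of estimating $r_K$ in $L^2(q)$ norm over $\mathcal P_2(K,B,e^{K^4})$.

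**Corollary 4.3.** *Fix $B>1$ and put $K_n=\log_2\log_Bn$. For all large $n$,*
$$R_n(K)\le n^{-1/10}\ \text{ if }K\le K_n-6,\qquad R_n(K)\ge c\ \text{ if }K\ge K_n+3.$$

*Proof.* In the first case $B^{9\cdot2^K}\le n^{9/64}$, and Theorem 4.2 gives $R_n(K)\le n^{-7/64+o(1)}$. In the second case $n\le B^{2^K/6}$, and Theorem 4.1 applies. ∎

**Remark 4.4 (Scope).** At the threshold, the regularity constant $e^{K^4}$ is $n^{o(1)}$. The lower bound concerns $r_K$, the target of the existing theory, and is not a lower bound for estimating $r^*$. The example depends on $K$, and its reference density is not bounded below. It does not contradict any fixed-$K$ result.

## 5. Overview of the Construction

Write $v_k=r_k/r^*$. Suppose that on some line the weighted mass is dominated by a point where $v_{k-1}$ is about $1/b$. A step that treats this line as a level set multiplies all of it by about $b$. Other points of the line where $v_{k-1}$ is about $b$ move to about $b^2$. Reversing the roles turns $1/b$ into $1/b^2$.

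The example has three kinds of parts.

* The **core** is a disc surrounded by rings of rapidly decreasing mass. Successive steps push its values towards zero. At step $k$, the $k$th ring prevents any ridge function from repairing the inner core.
* The **drivers** are distant translates, arranged in trees. They square their values as above and make the intended factors exactly optimal.
* The **markers** are thin patches, one for each step. The $k$th marker singles out $a_k$ as the best direction.

In one of the two pairs, step $K-1$ suppresses the rings outside a strip, and step $K$ then repairs the disc. In the other pair, the disc is not repaired. The pairs differ only in the positions of drivers with doubly exponentially small mass.

## 6. Conclusion

Over the class considered here, a comparison of ppDRE with its population path extends to $\log_2\log n+O(1)$ steps, and no estimator extends it further. A theory for larger $K$ must either impose further conditions or bound the distance to $r^*$ without passing through $r_K$. We leave open how the threshold changes when $q$ is bounded below on a convex domain.

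## A. Proof of Theorem 4.1

### A.1 Notations

Constants $C,c>0$ depend only on $B$ and may change between occurrences. The symbol $\zeta_k$ denotes a bound of the form $C\exp\{-c(3/2)^k\}$. Such bounds are preserved by multiplication by $e^{Ck^2}$, by bounded shifts of the index, and by summation over tails. Two small constants $\gamma,m\in(0,1/4)$ are fixed in Section A.4. Until then $C$, $c$ and $\zeta_k$ do not depend on them. Throughout, $K$ is large in terms of $B$ and $\gamma$.

Put $\beta=B^{1/6}$, $s_0=\ell_0=1$, and for $j\ge1$
$$b_j=\beta^{1+2^j},\qquad \ell_j=\beta^{-2^{j-1}-(3/2)^{j-1}},\qquad s_j=\prod_{1\le i<j}\ell_i,\qquad \tau_j=\gamma^{j^2}.$$
Let $\eta=\tau_K/K$ and $\rho_j=10^{j^2}$ for $j\ge0$. Direct calculation gives, for $j\ge1$,
$$b_j^2=\beta b_{j+1},\qquad b_j\ell_j\ge\beta,\qquad s_j/\ell_j=\beta^{3-(3/2)^{j-1}}\le\zeta_j.\tag{1}$$
For $j\le K-2$, let $a_j$ be the unit vector at angle $\pi/4+2^{-j}$. Let $a_{K-1}=(0,1)$ and $a_K=(1,0)$. Write $a^\perp$ for the rotation of $a$ by $\pi/2$.

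We identify measures with their densities. For a measure $\mu$, let $|\mu|$ be its mass and $\mu_a$ the density of its image under $x\mapsto a^\top x$. For a positive function $v$, define
$$\mathcal L_a(\mu,v)=\inf_f\int\{1-v(x)f(a^\top x)\}^2d\mu=|\mu|-S_a(\mu,v),\qquad S_a(\mu,v)=\int\frac{(v\mu)_a^2}{(v^2\mu)_a}\,dz,$$
with $0/0=0$. As an infimum of linear functionals, $\mathcal L_a$ is superadditive in $\mu$. Hence $S_a$ is subadditive. Also $0\le S_a\le|\mu|$, and neither quantity changes when $v$ is multiplied by a constant.

### A.2 Outline of the Proof

We construct measures $\mu_0,\mu_1$ and a function $v_0$ with values in $[\beta^{-3},\beta^3]$, such that $Z_i=\int v_0^i\,d\mu_\omega$, $i=1,2$, does not depend on $\omega$. We then set
$$p_\omega=v_0\mu_\omega/Z_1,\qquad q_\omega=v_0^2\mu_\omega/Z_2,\qquad r^*=Z_2/(Z_1v_0).$$
Since $Z_2/Z_1\in[\beta^{-3},\beta^3]$, condition (A1) holds. Moreover,
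$$\|r^*-r\|_{L^2(q_\omega)}^2=\frac{Z_2}{Z_1^2}\int(1-r/r^*)^2\,d\mu_\omega .\tag{2}$$
For $k\ge1$, therefore, $v_k=r_k/r^*$ is obtained from $v_{k-1}$ by minimizing $\mathcal L_a(\mu_\omega,v_{k-1})$. The constant $Z_2/Z_1$ is absorbed by the first factor.

Section A.3 defines the measures and prescribes a path. Section A.4 proves that the algorithm follows it. Section A.5 rescales the example into the unit disc and applies Le Cam's two-point argument. Two estimates are deferred to Section A.6.

### A.3 The Construction

Each measure is a sum of *components*. A component has a centre, a smooth *shape* $\phi\ge0$ with $\int\phi\le1$, an initial *value* (the restriction of $v_0$), and a prescribed factor for each step. Its value after step $k$ is its initial value times the first $k$ factors. To *reset* a component is to prescribe the reciprocal of its value, followed by the factor 1 at all later steps.

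**The core.** Let $\psi_0$ and $\psi$ be smooth radial probability densities that are positive exactly on $\{|x|<1\}$ and $\{1<|x|<2\}$, respectively. Put $\psi_j=\rho_j^{-2}\psi(\cdot/\rho_j)$ for $1\le j\le K-2$. We call the support of $\psi_j$ *ring $j$*, so ring 0 is the unit disc.

Consider the at most $4K$ lines
$$|a_j^\top x|=3\rho_j,\qquad |x_1|=\rho_j/2\qquad(1\le j\le K-2),\qquad |x_2|=2.$$
Let $\chi$ be a product of smooth cutoffs with values in $[0,1]$, one for each line. Each is a fixed profile at scale $\eta$, equal to 0 within distance $\eta$ of its line and to 1 beyond distance $2\eta$. The core is the measure $m\nu$, where
$$\nu=\chi\sum_{j=0}^{K-2}s_j\psi_j .$$
Its centre is the origin and its initial value is $1/\beta$. Its prescribed factors $g_j(a_j^\top x)$ are as follows.

* For $j\le K-2$, $g_j(z)=\ell_j$ if $|z|<3\rho_j$, and $g_j(z)=1$ otherwise.
* If $\omega=1$, then $g_{K-1}=g_K=1$.
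* If $\omega=0$, then $g_{K-1}(z)=1$ for $|z|<2$, and $g_{K-1}(z)=\ell_{K-1}$ otherwise. Also $g_K(z)=(1-\eta)\beta s_j/s_{K-1}$ for $\rho_j/2\le|z|<\rho_{j+1}/2$. Here the range for $j=0$ is extended to zero and the range for $j=K-2$ to infinity.

Write $u_k=\beta^{-1}\prod_{j\le k}g_j(a_j^\top x)$ for the value of the core after step $k$.

The lines cut the core into at most $CK^3$ components, called *pieces*. A piece has density $t\phi$, where $t=ms_j$, $\phi=\chi\psi_j1_P$, and $P$ is a cell of the line arrangement. Every prescribed factor is constant on each piece, and $\|\nabla^2\phi\|_{L^1}\le C(K/\eta)^2$.

**The markers.** Widths $w_1\le\dots\le w_K\le w_{K+1}=1$ are chosen in Section A.4. For marker $i\le K$, write the position relative to its centre as $w_i\xi_1a_i+\xi_2a_i^\perp$. Its shape, initial value and density are
$$\phi=\psi_0(\xi)/w_i,\qquad u=\beta^{-1-\xi_1/2},\qquad \frac{\tau_i\phi}{u(1-u)} .$$
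It has factor 1 before step $i$ and is reset at step $i$. Its mass is at most $C\tau_i$, and $\|\nabla^2\phi\|_{L^1}\le Cw_i^{-2}$.

**The drivers.** A driver has an *index* $j\le K$, a *parent*, and density $t\phi$ about its centre, where $t>0$ is its weight. It is either *high* or *low*. In the formulas that follow, the sign is $+$ for high drivers and $-$ for low ones.

Its initial value is $b_1^{\pm1}$, and its factor at each step $i<j$ is $(b_{i+1}/b_i)^{\pm1}$. Its value just before step $j$ is thus $b_j^{\pm1}$. At step $j$ it takes the same constant factor as its parent. It is reset at step $j+1$ if $j<K$.

Drivers are created recursively. A piece has two children of each index $j\le K$. Marker $i$, and any driver of index $i$, has two children of each index $j<i$. The two children have the parent's shape, a common weight $t'/2$, and centres $x^0\pm Da_j^\perp$, where $x^0$ is the parent's centre. They are low if the parent is a high driver, and high otherwise.

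Let $\pi$ be the parent's density about its centre. Let $u$ and $u'$ be the values of the parent and of the children after step $j$. We determine $t'$ by the balance equation
$$\pi\,u(1-u)+t'\phi\,u'(1-u')=0.\tag{3}$$
By (1) and Lemma A.1(i), there is a positive constant solution in every case:

| Parent | $u$ | $u'$ | Consequence of (3) |
|---|---|---|---|
| piece | $u_j<1$ | $b_jg_j\ge\beta$ | $t'b_j^2\le Ct\,u_{j-1}/g_j$ |
| marker $i$ | its initial value | $b_j$ | $t'b_j^2\le C\tau_i$ |
| high driver | $b_{j+1}$ | $1/\beta$ | $t'\le Ct\,b_{j+1}^2$ |
| low driver | $1/b_{j+1}$ | $\beta$ | $t'b_j^2\le Ct$ |

Define the *size* of a driver of index $j$ to be $tb_j^2$ if it is high and $t$ if it is low. By the last two rows, each pair of children of a driver has total size at most $C$ times the size of that driver. By induction on $j$, a driver of index $j$ and all its descendants have total size at most $C^j$ times its own size.

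The first two rows and Lemma A.1(i) now show that all sizes are at most $C^K$, and that
$$\sum\text{size}\cdot\!\int\!\phi\ \le\ \begin{cases}m\zeta_j&\text{over the index-}j\text{ children of pieces and their descendants},\\ C^i\tau_i&\text{over the descendants of marker }i.\end{cases}\tag{4}$$

**The two measures.** The children of pieces with index $K-1$ or $K$ depend on $\omega$. We create both versions, each with all its descendants. The bounds (4) remain valid.

Both measures contain every component. In $\mu_\omega$, however, the children of pieces with index $K-1$ or $K$ that belong to version $1-\omega$ are *displaced* to spare centres. Their descendants stay in place. We change two prescriptions accordingly: a displaced driver is reset at step 1, and a child of a displaced driver is reset at the step given by its own index.

Displacement preserves mass and initial value, so $Z_1$ and $Z_2$ do not depend on $\omega$.

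**Placement.** All shapes are supported within distance $\rho=2\rho_{K-2}$ of their centres. The number of centres, including spare ones, is $T\le C^K$. A *$j$-family* consists of a centre not belonging to a driver of index $j$, together with the centres of its children of index $j$. Spare centres have no children. We arrange that
$$|a_j^\top(x-x')|\ge3\rho\quad\text{for centres }x,x'\text{ in different }j\text{-families}.\tag{5}$$

First put the core, the markers and the spare centres at distinct multiples of $3\rho(1,1)$. Then add the pairs of children one at a time, parents first.

For a new pair of index $j$, condition (5) in direction $a_j$ is inherited from the parent. For $i\ne j$ we have $|a_i^\top a_j^\perp|\ge2^{-K}$. So each existing centre and each such $i$ exclude two intervals of values of $D$, each of length at most $6\rho2^K$. Separation from the parent also separates the two children. Some $0<D\le 13KT\rho2^K$ is therefore admissible.

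All centres lie within $e^{CK^2}$ of the origin and do not depend on the widths. By (5), the factors prescribed at step $k$ are the restrictions of a single function of $a_k^\top x$.

### A.4 The Algorithm Follows the Prescribed Path

Fix $\omega$ and $k\le K$. Let $v_{k-1},v_k$ be the prescribed values, and put $\mathcal E=\int(1-v_k)^2d\mu_\omega$. Write a unit vector, up to sign, as $a=\cos\theta\,a_k+\sin\theta\,a_k^\perp$ with $|\theta|\le\pi/2$. With $c_0$ from Lemma A.2, we prove that
$$\mathcal L_a(\mu_\omega,v_{k-1})\ge\mathcal E+\frac{c_0\tau_k}{2}\min\Big\{1,\frac{\sin^2\theta}{w_k^2}\Big\}.\tag{6}$$

A *group* is a parent together with a pair of its children of index $k$, none of the three being displaced. Let $\mu'$ be the sum of all groups. Every component outside the groups has value 1 after step $k$, so $\mathcal E=\int(1-v_k)^2d\mu'$. Marker $k$ is outside the groups. By superadditivity and Lemma A.2, it suffices to show that
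$$\mathcal E-\mathcal L_a(\mu',v_{k-1})\le\frac{c_0\tau_k}{2}\min\Big\{1,\frac{\sin^2\theta}{w_k^2}\Big\}.\tag{7}$$

**A bound for all angles.** Since $\mu'$ contains the core, Lemma A.1(ii) gives
$$\mathcal L_a(\mu',v_{k-1})\ge m\int(1-u_k)^2d\nu-m(\zeta_k+C\tau_K).$$
The remaining contributions to $\mathcal E$ come from markers $i>k$ and from drivers of index at least $k$.

* Marker $i$ contributes at most $C\tau_i$.
* The index-$k$ children of pieces have $(u'-1)^2\le u'(u'-1)$. By (3) and Lemma A.1(i), they contribute at most $m\int u_k(1-u_k)\,d\nu\le m(\zeta_k+C\tau_K)$.
* Every other such driver, of index $j\ge k$, has value at most $b_j$ if it is high and at most 1 if it is low. It contributes at most its size times $\int\phi$. It descends from a child of a piece with index at least $k$ (or is such a child), or it descends from a marker $i>k$.

Using (4), we obtain
$$\mathcal E-\mathcal L_a(\mu',v_{k-1})\le m(\zeta_k+C\tau_K)+\sum_{i>k}C^i\tau_i .$$
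Since $\tau_i/\tau_k\le\gamma^i$ for $i>k$, we can fix $\gamma$ so that the last sum is at most $c_0\tau_k/4$ for all $k$. Since $\sup_k\zeta_k/\tau_k<\infty$, we can then fix $m$ so that the first term is at most $c_0\tau_k/4$. Both choices depend only on $B$. This proves (7) for $|\sin\theta|\ge w_k$.

**A bound for small angles.** Let $|\sin\theta|\le1/2$ and consider one group, with the origin at the parent's centre. Let $v$ and $v'$ be the values of the parent and of the children before step $k$. Recall that $v'$ is constant. Put
$$\Lambda(y)=\min_{\lambda\in\mathbb R}\big[\pi(y)\{1-v(y)\lambda\}^2+t'\phi(y)\{1-v'\lambda\}^2\big].$$
Equation (3) says that the prescribed factor attains this minimum at every $y$. So the group contributes exactly $\int\Lambda$ to $\mathcal E$. The bound on sizes, together with (3) for children of pieces, gives $\Lambda\le C^K\phi$.

Set $\delta=D\tan\theta$ and $h=Da_k^\perp-\delta a_k$, so that $a^\top h=0$. Substitute $x=y\pm h$ in the integrals over the two children. For any $f$, the loss of the group under the factor $f(a^\top x)$ becomes
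$$\int\big[\pi\{1-vf(a^\top y)\}^2+t'\bar\phi\{1-v'f(a^\top y)\}^2\big]dy,\qquad \bar\phi(y)=\frac{\phi(y+\delta a_k)+\phi(y-\delta a_k)}2 .$$
This is at least
$$\int_{\phi>0}\min\{1,\bar\phi/\phi\}\,\Lambda\ \ge\ \int\Lambda-C^K\|\phi-\bar\phi\|_{L^1}\ \ge\ \int\Lambda-C^K\delta^2\|\nabla^2\phi\|_{L^1}.$$
The shape of a group is that of a piece or of a marker $i>k$. Summing over the groups gives
$$\mathcal E-\mathcal L_a(\mu',v_{k-1})\le Q\,w_{k+1}^{-2}\sin^2\theta,$$
where $Q=e^{CK^2}$ does not depend on the widths or on $k$. Choose
$$w_k=w_{k+1}\{c_0\tau_K/(2Q)\}^{1/2}\le1/2\qquad(k=K,\dots,1).$$
Then (7) also holds for $|\sin\theta|\le w_k$, and $1/w_1\le e^{CK^3}$. This proves (6).

The prescribed factor attains the loss $\mathcal E$ in direction $a_k$. By (6), it is optimal and $\pm a_k$ are the only optimal directions. By strict convexity in $f$, the optimal factor is unique almost everywhere. Induction on $k$ shows that the algorithm follows the prescribed path.

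### A.5 Completion of the Proof

**Membership in the class.** By (4), $c\le|\mu_\omega|\le C$, so $Z_1$ and $Z_2$ are bounded above and below. Equations (2) and (6) give
$$H_k^*(a)-H_k^*(a_k)\ge c\tau_K\sin^2\theta\ge\tfrac12c\tau_K\min_\pm\|a\pm a_k\|^2 .$$
This implies (A3) with $L=e^{K^4}$.

On the projection of the support, $\log f_k$ is constant on finitely many sets separated by gaps of length at least $\eta$. The one exception is marker $k$, where it is linear with slope at most $C/w_k$. The proof of Proposition 3.1, applied to $v_0$, puts the prescribed factors in $[M_k^{-1/2},M_k^{1/2}]$. Interpolating $\log f_k$ smoothly across the gaps gives a version with range in $[1/M_k,M_k]$, even after the first factor is multiplied by $Z_2/Z_1$. Likewise, (5) allows $v_0$ to be extended to one smooth function, valid for both $\omega$, with values in $[\beta^{-3},\beta^3]$.

Finally, shrink the plane by a factor $e^{CK^2}$ so that the supports lie in the unit disc. This changes neither the losses nor the directions. All length scales are then at least $e^{-CK^3}$, all weights are at most $C^K$, and $|\log f_k|\le C2^K$. Part 3 and (A2) follow.

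**Separation.** Let $U$ be the image of ring 0. On $U$ we have $q_0=q_1$, and $q_0(U)\ge c$. By Lemma A.1(iii),
$$r_K^0=(1-\eta)r^*,\qquad r_K^1=s_{K-1}r^*/\beta\qquad\text{on }U.$$
For large $K$ we have $Bs_{K-1}/\beta\le\beta^{-2^{K-2}}=B^{-2^K/24}$, which proves part 2. We also have $\int_U|r_K^0-r_K^1|\,dq_0\ge c$.

**Indistinguishability.** The measures differ only in the positions of high drivers of index $K-1$ or $K$ that are children of pieces. By (4), these have total mass at most $\zeta_K/b_{K-1}^2\le\zeta_KB^{-2^K/6}$. For $n\le B^{2^K/6}$, the two laws of the data are therefore at total variation distance at most
$$n\big(\|p_0-p_1\|_{L^1}+\|q_0-q_1\|_{L^1}\big)\le C\zeta_K\le1/2.$$
For any estimator, the nonnegative losses $X_\omega=\int_U|\hat r-r_K^\omega|\,dq_0$ satisfy $X_0+X_1\ge c$. Integrating against the minimum of the two laws gives $\mathbb E_0X_0+\mathbb E_1X_1\ge c/2$. This proves part 1. ∎

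### A.6 Technical Lemmas

**Lemma A.1.** *For large $K$, either $\omega$, and $1\le k\le K$, the following hold.*

*(i) On ring $j$ we have $u_k<1$, $b_kg_k\ge\beta$ and $s_ju_{k-1}/g_k\le C$, off the cutting lines. Moreover,*
$$\int\frac{u_{k-1}}{g_k}\,d\nu\le\zeta_k,\qquad\int u_k(1-u_k)\,d\nu\le\zeta_k+C\tau_K .$$

*(ii) For every unit vector $a$,*
$$\int(1-u_k)^2d\nu\le\mathcal L_a(\nu,u_{k-1})+\zeta_k+C\tau_K.$$

*(iii) On ring 0, $u_K=1-\eta$ if $\omega=0$, and $u_K=s_{K-1}/\beta$ if $\omega=1$.*

*Proof.* Call $\{|a_i^\top x|<3\rho_i\}$, for $1\le i\le K-2$, strip $i$. We use three geometric facts.

* Ring $j$ lies in every strip $i\ge j$.
* A point of ring $j$ lies in at most one strip $i<j$. Two such strips meet at an angle with sine at least $2^{-j}$, so their intersection lies in $\{|x|\le6\cdot2^j\rho_{j-1}\}$. This set misses ring $j$.
* A point of ring $j$ with $|x_2|\le2$ lies in no strip $i<j$. Indeed, $|a_i^\top x|\ge(\rho_j-2)/4-2>3\rho_{j-1}$.

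*Parts (i) and (iii).* For $k\le K-1$, the first fact gives
$$s_ju_{k-1}\le s_{\max(j,k)}\quad\text{on ring }j.\tag{8}$$
Hence $\int u_{k-1}\,d\nu\le Cks_k$. Since $\ell_k\le g_k\le1$, part (i) for these $k$ follows from (1).

For $k=K$ we have $g_K\ge1$ and $u_{K-1}\le u_{K-2}$. The bounds on $b_Kg_K$ and on $u_{K-1}/g_K$ follow from this and from (8) with $k=K-1$. If $\omega=1$, then $u_K=u_{K-2}$, and the remaining claims follow as well.

Suppose $\omega=0$. On the part of ring $j$ where $|x_2|<2$, the first and third facts give $u_{K-1}=s_{K-1}/(\beta s_j)$. There also $|x_1|$ lies in the $j$th range in the definition of $g_K$, so $u_K=1-\eta$. Where $|x_2|>2$,
$$u_K\le\frac{\ell_{K-2}\ell_{K-1}}{s_{K-1}}\le\beta^{-2^{K-3}+(3/2)^{K-2}}\le\eta$$
for large $K$. This completes (i) and (iii).

*Part (ii).* Let $A$ be $\mathbb R^2$ or $\{|x_2|>2\}$. We claim that, for $k\le K-2$,
$$S_a(1_A\nu,u_{k-1})\le\zeta_k+C\tau_K.\tag{9}$$
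By subadditivity, the rings $j>k$ contribute at most their mass, which is at most $\zeta_k$. For the others, define
$$F=\Big(u_{k-1}1_A\chi\sum_{j<k}s_j\psi_j\Big)_a,\qquad W=\big(u_{k-1}^21_A\chi\,s_k\psi_k\big)_a .$$
Since $(\psi_j)_a\le C/\rho_j$, inequality (8) gives $F\le Cs_k$ and $\int F\le ks_k$.

If $F(z)>0$, the line $a^\top x=z$ contains a point of $A$ with $|x|\le\rho_k/2$. One of the two half-lines from this point stays in $A$. By radial symmetry, that half-line carries half of $(\psi_k)_a(z)$. Thus $(1_A\psi_k)_a(z)\ge c_1/\rho_k$ for a fixed $c_1>0$.

Let $N=\{z:((1-\chi)\psi_k)_a(z)>c_1/(2\rho_k)\}$. Since $\int(1-\chi)\psi_k\le CK\eta/\rho_k$, Markov's inequality shows that $N$ has length at most $CK\eta=C\tau_K$. The part of the rings $j<k$ that projects into $N$ therefore has mass at most $C\tau_K$. It contributes no more than this to $S_a$.

By the second fact, $u_{k-1}\ge\ell_{k-1}/\beta$ on ring $k$. So $W\ge cs_k\ell_{k-1}^2/\rho_k$ on $\{F>0\}\setminus N$. Ring $k$ alone has $S_a\le s_k$. Using $(x+y)^2\le2x^2+2y^2$, ring $k$ and the rest of the inner rings together contribute at most
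$$2\int_{N^c}\frac{F^2}{W}+2s_k\le Ck\rho_k\frac{s_k}{\ell_{k-1}^2}+2s_k=Ck\rho_k\frac{s_{k-1}}{\ell_{k-1}}+2s_k\le\zeta_k .$$
This proves (9).

For $k\le K-2$, part (ii) follows from (9) and $\int(1-u_k)^2d\nu\le|\nu|=\mathcal L_a+S_a$. For $k=K-1$, and for $k=K$ with $\omega=1$, we have $u_{k-1}=\ell_{K-2}u_{K-3}$ on the core. The same argument then applies, using (9) at index $K-2$.

For $k=K$ and $\omega=0$, take $A=\{|x_2|>2\}$. On the part of the core in $A$, $u_{K-1}$ is a constant multiple of $u_{K-3}$. Hence
$$\int(1-u_K)^2d\nu\le\eta^2|\nu|+\nu(A),\qquad \mathcal L_a(\nu,u_{K-1})\ge\nu(A)-S_a(1_A\nu,u_{K-3}).$$
Applying (9) once more completes the proof. ∎

**Lemma A.2.** *There is $c_0>0$, depending only on $B$, such that marker $i$ with its initial value satisfies*
$$\mathcal L_a\ge c_0\tau_i\min\{1,\sin^2\theta/w_i^2\},$$
*where $\theta$ is the angle between $a$ and $a_i$.*

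*Proof.* In the coordinates $\xi$, the marker has density at least $c\tau_i$ on $\{|\xi|\le1/2\}$. A ridge function $f(a^\top x)$ is constant along the unit vector $e$ proportional to $(\sin\theta/w_i,-\cos\theta)$. This vector satisfies $e_1^2\ge\frac12\min\{1,\sin^2\theta/w_i^2\}$.

For $|\xi|\le1/4$, the values of $1/u$ at $\xi$ and $\xi+e/4$ differ by at least $c|e_1|$. The two values of $(1-uf)^2=u^2(1/u-f)^2$ therefore sum to at least $ce_1^2$. Integrate over $|\xi|\le1/4$. ∎

## B. Proof of Theorem 4.2

Fix $k$. Write $M=M_k$, $r=r_{k-1}$, $\hat r=\hat r_{k-1}$, $H=H_k$ and $g^*=f_k(a_k^\top\cdot)$. Norms of functions are in $L^2(q)$, and $\epsilon_k=\|\hat r_k-r_k\|$. Both $r$ and $\hat r$ lie in $[1/M,M]$. By (A2), $|f_k'|\le LM$ and $|f_k''|\le2L^2M$, so $g^*\in\mathcal G_k$.

**Quadratic growth.** Let $g=f(a^\top\cdot)\in\mathcal G_k$, with the sign of $a$ chosen to minimize $\|a-a_k\|$. Put $\Delta=H(g)-H(g^*)$. By (A3), $\|a-a_k\|^2\le L\Delta$.

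The function $a'\mapsto H(f_k(a'^\top\cdot))$ attains its minimum over $\mathbb R^d$ at $a_k$, and its Hessian has norm at most $10L^2M^4$. For $\tilde g=f_k(a^\top\cdot)$, it follows that
$$H(\tilde g)-H(g^*)\le5L^3M^4\Delta,\qquad\|\tilde g-g^*\|^2\le L^3M^2\Delta.$$
The average $(g+\tilde g)/2$ is also a ridge function, so its loss is at least $H(g^*)$. Therefore
$$\tfrac12\|r(g-\tilde g)\|^2=H(g)+H(\tilde g)-2H\Big(\frac{g+\tilde g}2\Big)\le6L^3M^4\Delta .$$
Combining these estimates gives
$$\|g-g^*\|^2\le26L^3M^6\{H(g)-H(g^*)\}.\tag{10}$$

**Propagation of the earlier error.** Let $\tilde H$ be $H$ with $\hat r$ in place of $r$. For $g\in\mathcal G_k$,
$$(\tilde H-H)(g)-(\tilde H-H)(g^*)=\mathbb E_q\big[(\hat r-r)(g-g^*)\{(\hat r+r)(g+g^*)-2r^*\}\big].$$
This is at most $4M^2\epsilon_{k-1}\|g-g^*\|$ in absolute value.

Let $Y_k$ be the supremum over $\mathcal G_k$ of the absolute difference between $\tilde H$ and its empirical version on the $k$th fold. Since $\hat g_k$ minimizes the empirical version,
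$$H(\hat g_k)-H(g^*)\le2Y_k+4M^2\epsilon_{k-1}\|\hat g_k-g^*\|.$$
With (10), this yields
$$\|\hat g_k-g^*\|\le104L^3M^8\epsilon_{k-1}+8L^{3/2}M^3Y_k^{1/2}.\tag{11}$$

**Sampling error.** We use Dudley's bound (van der Vaart and Wellner, 1996, Section 2.14). For a class $\mathcal F$ bounded by $b$ and a sample of size $n'$, the expected uniform deviation of the sample means is at most
$$C\,n'^{-1/2}\int_0^b\sqrt{1+\log N(\varepsilon,\mathcal F,\|\cdot\|_\infty)}\,d\varepsilon,$$
where $N$ is the covering number.

Covering the sphere and the univariate Lipschitz functions separately gives $\log N(\varepsilon,\mathcal G_k,\|\cdot\|_\infty)\le CdLM/\varepsilon$ for $\varepsilon\le M$. The maps $g\mapsto\hat r^2g^2$ and $g\mapsto\hat rg$ are $2M^3$-Lipschitz on $\mathcal G_k$, with images bounded by $M^4$. Conditionally on the earlier folds, we obtain $\mathbb EY_k\le CM^4(dLK/n)^{1/2}$.

**Recursion.** Since $\epsilon_k\le M\epsilon_{k-1}+M\|\hat g_k-g^*\|$, inequality (11) gives
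$$\mathbb E\epsilon_k\le105L^3M_k^9\big\{\mathbb E\epsilon_{k-1}+C(dK/n)^{1/4}\big\}.$$
Iterating from $\epsilon_0=0$ and using $\prod_{k\le K}M_k\le B^{2^K}$ proves the theorem. ∎
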